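\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{Bayesian Context Trees of Unbounded Depth:\\ Consistency and Exact Rates for Ergodic Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian Context Trees (BCT) posterior is known to concentrate on the true model at the almost-sure rate $O(n^{-r+\epsilon})$, where $r=(m-1)^2/2$ and $m$ is the alphabet size. That result requires a fixed maximal depth $D$, finite memory, and positive transition probabilities. We remove all three restrictions and determine the exact rate. First, for every stationary ergodic process and every value of the prior hyperparameter, the posterior almost surely recovers any fixed number of levels of the true, possibly infinite, context tree, apart from splits that no data can detect. The convergence is uniform over all large $D$, including $D=\infty$. Next, in the same generality, we find the leading term of the posterior probability of error, with explicit exponents and constants. Finally, for chains with positive transitions, we obtain its limit law and show that the factor $n^\epsilon$ can be replaced by $\log n\,(\log\log n)^a$ if and only if $a>r+1$.
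\end{abstract}

\section{Introduction}

A context-tree model describes a discrete time series by letting the length of the relevant past depend on the past itself. These models go back to \citet{ris}, and are known in statistics as variable-length Markov chains \citep{bw}. They underlie the context tree weighting (CTW) algorithm \citep{ctw}, which also has a version with no limit on the depth \citep{wil}.

The Bayesian Context Trees (BCT) framework of \citet{bct} performs exact inference over all trees of depth at most $D$. \citet{pk} represented its prior and posterior as branching processes, and deduced the following in their Theorems~4.1 and~4.2. Suppose $D$ is fixed, and the data $x$ come from a chain on $m$ symbols with positive transition probabilities, whose minimal model $T^*$ has depth at most $D$. Then, for every $\epsilon>0$, almost surely (a.s.),
\begin{equation}\label{old}
1-\pi_D(T^*|x)=O(n^{-r+\epsilon}),\qquad r=(m-1)^2/2 .
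\end{equation}
To our knowledge this is still the strongest concentration result for the BCT posterior. \citet{kon} treats consistency, without a rate, for ergodic chains and fixed $D$. Expansions of Bayesian code lengths for fixed tree models are older \citep{gmh}. The richer priors of \citet{nak} and \citet{pf} also live on trees of bounded depth.

Removing the depth bound is not a formality. \citet{cs} showed that the Bayesian estimator of Markov order, with the same Dirichlet priors and no bound on the order, is inconsistent for fair coin tosses. More is known about the Bayesian information criterion (BIC). \citet{ct} proved that it recovers any fixed number of levels of the context tree of a stationary ergodic process when the depth is $o(\log n)$. The depth restriction was removed by \citet{gar} for finite trees and by \citet{td} in general. The last of these is the closest analogue of our consistency theorem. However, BIC charges every leaf a multiple of $\log n$, while BCT charges a rarely visited leaf only a constant. Moreover, a posterior probability involves the sum over all competing trees, and not only the best one.

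Our first contribution, Theorem~\ref{t:cons}, is that the BCT posterior is strongly consistent for \emph{every} stationary ergodic process, uniformly in $D$ up to and including $D=\infty$. No mixing, positivity or finite-memory condition is used. Every value of the hyperparameter is allowed, even those for which the prior gives positive mass to infinite trees. In particular, $D$ may grow with $n$ at any speed or be chosen from the data.

The second contribution, Theorem~\ref{t:rate}, replaces the upper bound~\eqref{old} by the exact leading term, in the same generality. Its exponent is $r$ when all strings have positive probability, and can be smaller otherwise. The third, Theorem~\ref{t:fluct}, returns to the chains covered by~\eqref{old}. For finite and infinite $D$ alike, it gives the limit law of $n^r(1-\pi_D(T^*|x))$, its almost-sure lower limit, and its sharp upper envelope.

For fixed $D$ and a positive chain, the leading term follows quickly from Stirling's formula. The real work is to control the total weight of deep trees when the ergodic theorem comes with no rate. In Proposition~\ref{p:key} we expand the CTW recursion along one frequently visited path of length proportional to $\log n$. The path depends on the data, but an entropy argument in the manner of \citet{ow} shows that choosing it costs only a factor $n^{o(1)}$. This gives polynomial decay with a small exponent. The exponents add over disjoint subtrees, which reduces the problem to finitely many trees.

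\section{Bayesian context trees}

We recall the BCT model, in a form that includes $D=\infty$.

Let $A=\{0,\ldots,m-1\}$, $m\ge2$. A \emph{context} $s$ is a finite string over $A$, read backwards in time. Its length is $|s|$, its children are the strings $sj$, $j\in A$, and $\lambda$ is the empty string. We write $s\preceq v$ if $s$ is an initial segment of $v$, $s\prec v$ if in addition $s\ne v$, and $v|_d$ for the initial segment of length $d$. An \emph{antichain} is a set of pairwise incomparable contexts. The past at time $t$ is $C_t=(x_{t-1},x_{t-2},\ldots)$.

A \emph{model} $T$ is a tree of contexts, possibly infinite, in which each node has $0$ or $m$ children. We identify $T$ with its set of leaves, and write $T_o$ for its internal nodes and $T_{|K}$ for $T$ cut at depth $K$. As usual, the data $x=x_{-D+1}^n$ include an initial context of length $D$, which is the whole past when $D=\infty$. Logarithms are natural, $H$ denotes entropy and $\KL$ relative entropy.

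\medskip\noindent
{\bf Model prior.} Fix $\beta\in(0,1)$ and $D\in\{0,1,\ldots,\infty\}$, and mark each context independently with probability $\beta$. For $|s|\le D$, the \emph{tree grown from $s$} is obtained by starting at $s$ and giving $m$ children to each node reached, unless that node is marked or has length $D$. The prior $\pi_D$ is the law of the tree grown from $\lambda$. For finite $D$ this is the BCT prior \citep[Proposition~3.1]{pk}. For $D=\infty$ it is a Galton--Watson tree, which may be infinite if $\beta<1-1/m$. Even then, each of $C_1,\ldots,C_n$ passes through a leaf with prior probability one.

\medskip\noindent
{\bf Prior on parameters.} The leaves carry independent $\mathrm{Dir}(1/2,\ldots,1/2)$ vectors of transition probabilities. Let
\[
a_s(i)=\#\{1\le t\le n: s\preceq C_t,\ x_t=i\},\qquad M_s=\sum_i a_s(i),\qquad \hat p_s=a_s/M_s .
\]
The marginal likelihood of $T$ is $\prod_{s\in T}P_{e,s}$, where
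\begin{equation}\label{Pe}
P_{e,s}=\frac{\Gamma(m/2)}{\Gamma(1/2)^m}\,\frac{\prod_i\Gamma(a_s(i)+1/2)}{\Gamma(M_s+m/2)} .
\end{equation}
Equivalently, $P_{e,s}$ is the product, over the visits to $s$, of the predictive probabilities $(a_s(x_t)+1/2)/(M_s+m/2)$ computed from the earlier visits. It equals $1$ if $M_s=0$.

\medskip\noindent
{\bf Weighted probabilities.} Let $P^D_{w,s}$ be the prior mean of $\prod_vP_{e,v}$, the product being over the leaves of the tree grown from $s$. Then $P^D_{w,\lambda}$ is the normalising constant of the posterior. We have $P^D_{w,s}=P_{e,s}$ if $|s|=D$, and conditioning on the mark of $s$ gives the CTW recursion,
\begin{equation}\label{ctw}
P^D_{w,s}=\beta P_{e,s}+(1-\beta)\prod_jP^D_{w,sj},\qquad |s|<D .
\end{equation}

\section{Branching process representations}

\subsection{The posterior branching process}

For $|s|<D$ let $P^D_{b,s}=\beta P_{e,s}/P^D_{w,s}$. The next statement is Proposition~3.2 of \citet{pk} when $D$ is finite. We give a proof that also covers $D=\infty$.

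\begin{prop}\label{p:branch}
Under $\pi_D(\cdot|x)$ the tree grows from $\lambda$ as follows. Independently, each node $s$ reached with $|s|<D$ becomes a leaf with probability $P^D_{b,s}$, and otherwise receives $m$ children.
\end{prop}

\begin{proof}
Let $K\le D$ be finite and let $S$ be a model of depth at most $K$. Averaging over the subtrees below depth $K$ gives
\[
\pi_D(T_{|K}=S|x)=\frac{(1-\beta)^{|S_o|}}{P^D_{w,\lambda}}\prod_{s\in S,\,|s|<K}\beta P_{e,s}\prod_{s\in S,\,|s|=K}P^D_{w,s}.
\]
By~\eqref{ctw}, $1-P^D_{b,s}=(1-\beta)\prod_jP^D_{w,sj}/P^D_{w,s}$. Hence $\prod_{s\in S_o}(1-P^D_{b,s})\prod_{s\in S,|s|<K}P^D_{b,s}$ telescopes to the same expression. These probabilities determine the law of $T$.
\end{proof}

The following deterministic bound lets us handle all depths with a union bound of polynomial size.

\begin{lem}\label{l:deep}
For each $s$ there is an $n_0$ such that $P^D_{w,s}\le2P^\infty_{w,s}$ for all $n\ge n_0$, all $D\ge n^2$ and all $x$.
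\end{lem}

\begin{proof}
Grow both trees from the same marks. The two products of $P_{e,v}$ lie in $[0,1]$. They agree unless some $C_t\succeq s$, $t\le n$, has no marked initial segment with length in $[|s|,D)$. So $|P^D_{w,s}-P^\infty_{w,s}|\le n(1-\beta)^{n^2-|s|}$. For large $n$ this is at most $\beta(2n+m)^{-n}\le\beta P_{e,s}\le P^\infty_{w,s}$.
\end{proof}

\subsection{Likelihood ratios}

From now on $x$ is a realisation of a stationary ergodic process $\{X_t;t\in\mathbb Z\}$. Let $\cF_t=\sigma(X_i;i\le t)$ and $p_t(i)=\PP(X_t=i|\cF_{t-1})$. Define
\[
P^*_s=\prod_{1\le t\le n:\,s\preceq C_t}p_t(X_t),\qquad R_s=\frac{P_{e,s}}{P^*_s},\qquad Z^D_s=\frac{P^D_{w,s}}{P^*_s}.
\]
Here $P_s^*>0$ a.s., and dependence on $n$ is suppressed. Since $P^*_s=\prod_jP^*_{sj}$,
\begin{equation}\label{Zrec}
Z^D_s=\beta R_s+(1-\beta)\prod_jZ^D_{sj}\quad\text{if }|s|<D,\qquad Z^D_s=R_s\quad\text{if }|s|=D .
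\end{equation}

For an antichain $U$, possibly empty or infinite, put $R_U=\prod_{v\in U}R_v$. At most $n$ factors differ from~$1$. A \emph{mixture below $u$} is a random variable $\int R_U\,\nu(dU)$, where $\nu$ is a nonrandom finite measure on antichains of contexts $v\succeq u$. Its \emph{weight} is the total mass of $\nu$. For example, $Z^D_u$ is a mixture below $u$ of weight~$1$. Nonnegative linear combinations of mixtures are mixtures.

\begin{lem}\label{l:mix}
The expectation of a mixture is at most its weight. A finite product of mixtures below pairwise incomparable contexts is a mixture below any common ancestor, and the weights multiply.
\end{lem}

\begin{proof}
At time $t$, at most one $v\in U$ satisfies $v\preceq C_t$. If there is one, $R_U$ is multiplied by $q_t(X_t)/p_t(X_t)$, where $q_t$ is the predictive distribution at $v$. Both $v$ and $q_t$ are $\cF_{t-1}$-measurable, so $R_U$ is a nonnegative supermartingale started at~$1$. The first claim follows from Tonelli's theorem. For the second, a union of antichains below incomparable contexts is an antichain, so we may take the image of the product measure under union.
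\end{proof}

\section{Theoretical results}

Let $\mu(s)=\PP(s\preceq C_1)$. A context $s$ is \emph{admissible} if $\mu(s)>0$, and then we put $\theta_s(i)=\PP(X_1=i|s\preceq C_1)$. We discard the null event on which an inadmissible context occurs. Thus $P_{e,s}=P^D_{w,s}=R_s=Z^D_s=1$ for inadmissible $s$.

\medskip\noindent
{\bf The minimal model.} An admissible $s$ is \emph{sufficient} if $p_1=\theta_s$ a.s.\ on $\{s\preceq C_1\}$. Its admissible descendants are then sufficient, with the same parameter. The \emph{minimal model} $T^*$ is the tree whose internal nodes are the admissible contexts that are not sufficient. It is finite exactly when the process has finite memory, and then $d^*$ denotes its depth. A \emph{positive chain} is a process with finite $T^*$ and strictly positive transition probabilities. For such a chain $T^*$ is the model in~\eqref{old}.

\medskip\noindent
{\bf Detectable splits.} A context is \emph{branching} if at least two of its children are admissible. Splitting any other leaf does not change the marginal likelihood. We therefore write $T\sim_KT^*$ when $T$ and $T^*$ have the same branching internal nodes of length less than $K$. If the process has \emph{full support}, that is, if all contexts are admissible, this simply means $T_{|K}=T^*_{|K}$.

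A context $u$ is \emph{rigid} if no $v\succeq u$ is branching. Otherwise there is a unique shortest such $v$, denoted $\bar u$, and it is visited at the same times as $u$. Put $|\bar u|=\infty$ for rigid $u$, and
\[
g^D_u=\begin{cases}1-(1-\beta)^{|\bar u|-|u|+1},&|\bar u|<D,\\ 1,&\text{otherwise.}\end{cases}
\]
Under full support, $\bar u=u$, and $g^D_u=\beta$ whenever $|u|<D$.

\medskip\noindent
{\bf Information below a node.} For finite $d\ge|s|$ let $h_d(s)=\sum_v\mu(v)H(\theta_v)$, summed over the admissible $v\succeq s$ of length $d$. By concavity and martingale convergence, $h_d(s)$ decreases to $h_\infty(s)=\EE[\ind\{s\preceq C_1\}H(p_1)]$. Put $I_D(s)=h_{|s|}(s)-h_D(s)$ for $D\ge|s|$, and $I_D(s)=0$ for $D<|s|$. For admissible $s$ we have $I_\infty(s)=\EE[\ind\{s\preceq C_1\}\KL(p_1\|\theta_s)]$, which is positive exactly when $s\in T^*_o$.

Throughout, \emph{either $K$ is a positive integer, or $K=\infty$ and $T^*$ is finite}. Let $D_0$ be the least nonnegative integer with $I_{D_0}(s)>0$ for all $s\in T^*_o$ of length less than $K$. If $K=\infty$, then $D_0=d^*$. Finally, define the finite set
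\[
\cL_D=\{u\in T^*:|\bar u|<\min(K,D)\}.
\]
Each $u\in\cL_D$ is sufficient. We write $b_u\ge2$ for the number of admissible children of $\bar u$, and $r_u=(m-1)(b_u-1)/2$.

\subsection{Posterior consistency and concentration}

\begin{thm}\label{t:cons}
For every stationary ergodic process on $A$ and every $\beta\in(0,1)$,
\[
\inf_{D_0\le D\le\infty}\pi_D(T\sim_KT^*|x)\to1,\quad\text{a.s., as }n\to\infty .
\]
In particular, for a positive chain, $\inf_{d^*\le D\le\infty}\pi_D(T^*|x)\to1$ a.s.
\end{thm}

\begin{proof}
The proof uses Lemmas~\ref{l:KT}--\ref{l:leaf} below. Let $G$ be the event that every $s\in T^*_o$ with $|s|<K$ is internal in $T$. By Proposition~\ref{p:branch} and Lemma~\ref{l:int}, there is a $c>0$ such that, uniformly in $D\ge D_0$,
\[
\pi_D(G^c|x)\le\sum_{s\in T^*_o,\,|s|<K}P^D_{b,s}=O(e^{-cn}),\quad\text{a.s.}
\]

A branching context outside $T^*_o$ lies at or below $\bar u$ for some leaf $u$ of $T^*$. So, on $G$, we have $T\sim_KT^*$ if and only if no $\bar u$ with $u\in\cL_D$ is internal in $T$. Given $G$, all these $u$ are nodes of $T$, and their subtrees are independent. The conditional probability that $\bar u$ is internal is
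\[
\varepsilon^D_u=\prod_{u\preceq y\preceq\bar u}(1-P^D_{b,y})=(1-g^D_u)\,\frac{\prod_jP^D_{w,\bar uj}}{P^D_{w,u}},
\]
where the product telescopes because the side children between $u$ and $\bar u$ are inadmissible. Therefore
\begin{equation}\label{decomp}
\pi_D(T\sim_KT^*|x)=\prod_{u\in\cL_D}(1-\varepsilon^D_u)+O(e^{-cn}).
\end{equation}
Now $P_{e,u}=P_{e,\bar u}$, and all the numbers $g^D_v$ lie in $[\beta,1]$. Lemma~\ref{l:leaf} thus gives, uniformly in $D$,
\begin{equation}\label{eps}
\varepsilon^D_u=(1+o(1))\,\frac{1-g^D_u}{g^D_u}\Big(\prod_jg^D_{\bar uj}\Big)\frac{\prod_jP_{e,\bar uj}}{P_{e,\bar u}} .
\end{equation}
The last ratio equals $\prod_jR_{\bar uj}/R_{\bar u}$, which is $n^{-r_u+o(1)}$ by Lemma~\ref{l:KT}, and so tends to zero.
\end{proof}

The first lemma is standard; its second part follows the argument of \citet{pk}. For admissible $s$, let $q_s$ be the number of nonzero entries of $\theta_s$, and put $\kappa_q=2^{(q-1)/2}\Gamma(m/2)/\Gamma(1/2)$.

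\begin{lem}\label{l:KT}
If $s$ is admissible then, a.s.,
\begin{equation}\label{stirling}
P_{e,s}=(1+o(1))\,\kappa_{q_s}(n\mu(s))^{-(m-1)/2}e^{-M_sH(\hat p_s)} .
\end{equation}
If $s$ is sufficient, the symbols that follow it are i.i.d.\ with law $\theta_s$, and a.s.\ $M_s\KL(\hat p_s\|\theta_s)=O(\log\log n)$ and $R_s=n^{-(m-1)/2+o(1)}$.
\end{lem}

\begin{proof}
By the ergodic theorem $a_s(i)/n\to\mu(s)\theta_s(i)$, and $a_s(i)=0$ a.s.\ if $\theta_s(i)=0$. Stirling's formula applied to~\eqref{Pe} gives~\eqref{stirling}.

Let $s$ be sufficient. The event that its $l$th visit occurs at time $t$ belongs to $\cF_{t-1}$, and $p_t=\theta_s$ on that event. This gives the i.i.d.\ property. Relative entropy is at most the $\chi^2$-distance, so the law of the iterated logarithm (LIL) gives the bound on $M_s\KL(\hat p_s\|\theta_s)$. Finally, $e^{-M_sH(\hat p_s)}/P^*_s=e^{M_s\KL(\hat p_s\|\theta_s)}$, which together with~\eqref{stirling} gives the order of $R_s$.
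\end{proof}

\begin{lem}\label{l:int}
For every admissible $s$,
\[
\sup_{|s|<D\le\infty}\Big|\frac1n\log P^D_{b,s}+I_D(s)\Big|\to0,\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
By~\eqref{stirling}, $n^{-1}\log P_{e,v}\to-\mu(v)H(\theta_v)$ for each admissible $v$. So it suffices to show that $n^{-1}\log P^D_{w,s}\to-h_D(s)$ uniformly in $D$. For fixed finite $D$, $P^D_{w,s}$ is a finite mixture with fixed positive weights. By concavity the complete tree has the largest exponent, namely $-h_D(s)$. This settles each finite $D$.

Fix a finite $L>|s|$. The complete tree from $s$ to depth $L$ has the same positive prior probability for all $D>L$. Hence $n^{-1}\log P^D_{w,s}\ge-h_L(s)-o(1)$ uniformly in $D>L$. In the other direction, $\PP(Z^D_s>n^4)\le n^{-4}$ by Lemma~\ref{l:mix}. Take a union bound over $D\le n^2$ and $D=\infty$, and apply the Borel--Cantelli lemma and Lemma~\ref{l:deep}. This gives $\sup_DZ^D_s\le2n^4$ eventually a.s. Since $n^{-1}\log P^*_s\to-h_\infty(s)$ by the ergodic theorem, $n^{-1}\log P^D_{w,s}\le-h_\infty(s)+o(1)$ uniformly. The upper limit of the supremum in the statement is thus at most $h_L(s)-h_\infty(s)$. Let $L\to\infty$.
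\end{proof}

The next proposition is the main step. It matters that $\delta$ does not depend on the contexts.

\begin{prop}\label{p:key}
There is a $\delta=\delta(m,\beta)>0$ such that, for every finite nonempty antichain $U$ of sufficient contexts,
\[
\sup_D\ \prod_{u\in U}Z^D_u=O\big(n^{4-\delta|U|}\big),\quad\text{a.s.},
\]
where the supremum is over $\max_{u\in U}|u|\le D\le\infty$.
\end{prop}

\begin{proof}
Let $k=\lfloor\frac1{32}\log_mn\rfloor$, with $n$ so large that $k>|u|$ for all $u\in U$. Let $\mu_k$ and $\hat\mu_k$ be the distributions on $A^k$ with masses $\mu(v)$ and $M_v/n$. We use two facts, proved in Section~\ref{s:A} of the supplementary material. Almost surely,
\begin{equation}\label{factA}
\KL(\hat\mu_k\|\mu_k)=o(k),
\end{equation}
and, for all large $n$,
\begin{equation}\label{factB}
R_y\le m^{-2k}\quad\text{for every sufficient $y$ with $|y|\le k$ and $M_y\ge m^{30k}$.}
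\end{equation}

\emph{Frequent paths.} Fix $u\in U$, and let $F=\{v\in A^k:v\succeq u,\ M_v\ge m^{30k}\}$. The other extensions of $u$ of length $k$ account for at most $m^{31k}\le nm^{-k}$ visits. Hence $\hat\mu_k(F)\to\mu(u)>0$. By the data processing inequality,
\[
\KL(\hat\mu_k\|\mu_k)\ge\hat\mu_k(F)\log\frac1{\mu_k(F)}-\log2 .
\]
So~\eqref{factA} implies
\begin{equation}\label{massF}
\mu_k(F)\ge e^{-o(k)}=n^{-o(1)},\quad\text{a.s.}
\end{equation}

\emph{Expansion along a path.} For $y\succeq u$ with $|y|\le D$, put $V_y=(1-\beta)^{|y|-|u|}\prod_zZ^D_z$. The product is over the children $z$ of the nodes $y'$, $u\preceq y'\prec y$, such that $z\not\preceq y$. These $z$, together with $y$, form an antichain. By Lemma~\ref{l:mix}, both $V_y$ and $Z^D_yV_y$ are mixtures below $u$ of weight $(1-\beta)^{|y|-|u|}$.

Let $v\succeq u$ have length $k$, and let $v'=v|_{\min(k,D)}$. Iterating~\eqref{Zrec} from $u$ to $v'$ gives
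\begin{equation}\label{path}
Z^D_u=\sum_{u\preceq y\prec v'}\beta R_yV_y+Z^D_{v'}V_{v'},
\end{equation}
where $Z^D_{v'}=R_{v'}$ if $D<k$. Define
\[
Y_v=m^{-2k}\sum_{u\preceq y\prec v'}\beta V_y+
\begin{cases}Z^D_vV_v,&D\ge k,\\ m^{-2k}V_{v'},&D<k.\end{cases}
\]
This is a mixture below $u$. With $\gamma=\max(m^{-2},1-\beta)<1$, its weight is at most $m^{-2k}+(1-\beta)^{k-|u|}\le2\gamma^{k-|u|}$.

If $v\in F$, then~\eqref{factB} applies to every $y$ with $u\preceq y\preceq v$, and~\eqref{path} gives $Z^D_u\le Y_v$. Multiply by $\mu(v)$, sum over $F$, and then enlarge the sum:
\begin{equation}\label{avg}
\mu_k(F)\,Z^D_u\le W^D_u:=\sum_{v\in A^k:\,v\succeq u}\mu(v)Y_v .
\end{equation}
Eventually a.s., this holds for all $D$ at once. The random set $F$ does not appear in $W^D_u$, which is a mixture below $u$ of weight at most $2\gamma^{k-|u|}$.

\emph{Multiplying over $U$.} By Lemma~\ref{l:mix}, $\EE\prod_{u\in U}W^D_u\le C\gamma^{k|U|}$, where $C$ depends on neither $n$ nor $D$. Apply Markov's inequality, a union bound over $D\le n^2$ and $D=\infty$, and the Borel--Cantelli lemma. Eventually a.s., $\prod_uW^D_u\le Cn^4\gamma^{k|U|}$ for all these $D$. Put $\delta=\log(1/\gamma)/(64\log m)$, so that $\gamma^k=O(n^{-2\delta})$. By~\eqref{massF} and~\eqref{avg}, $\prod_uZ^D_u\le n^{4-2\delta|U|+o(1)}$ for the same $D$. Lemma~\ref{l:deep} extends this to all $D>n^2$ at the cost of a factor $2^{|U|}$.
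\end{proof}

We can now identify the weighted probability at a sufficient context.

\begin{lem}\label{l:leaf}
For every sufficient $u$,
\[
\sup_{|u|\le D\le\infty}\Big|\frac{P^D_{w,u}}{P_{e,u}}-g^D_u\Big|\le n^{-(m-1)/2+o(1)},\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
All pasts that pass through a rigid context $v$ coincide, so they fall in the same leaf. Hence $Z^D_v=R_v$ for rigid $v$. In particular we may assume that $u$ is not rigid.

Fix an integer $J\ge2$ with $\delta J\ge m+3$. Consider the non-rigid $v\succeq u$ for which fewer than $J$ of the contexts $y$, $u\preceq y\prec v$, are branching. They form a tree rooted at $u$ that contains $\bar u$. This tree has no infinite path, because such a path would have finitely many branching nodes and the nodes beyond the last one would be rigid. By K\"onig's lemma it is finite. Let $L$ exceed the lengths of all its nodes.

Put $L'=\min(L,D)$. Let $\omega_D(S)$ be the prior probability that the tree grown from $u$, cut at depth $L'$, equals $S$. Write $S^+$ for the set of admissible leaves of $S$. Then
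\[
Z^D_u=\sum_S\omega_D(S)\prod_{v\in S^+,\,|v|<L'}R_v\prod_{v\in S^+,\,|v|=L'}Z^D_v .
\]
Only finitely many trees $S$ occur as $D$ varies.

If $|S^+|\ge J$, use $R_v\le Z^D_v/\beta$ and Proposition~\ref{p:key}. The term is $O(n^{4-\delta J})=O(n^{-(m-1)})$, uniformly in $D$.

Suppose $|S^+|<J$. An admissible leaf with $J$ branching proper ancestors in $S$ would force $J$ further admissible leaves, one off each of these ancestors. So every $v\in S^+$ of length $L$ is rigid. As $Z^D_v=R_v$ also holds when $|v|=D$, the term equals $\omega_D(S)\prod_{v\in S^+}R_v$. If $|S^+|\ge2$, this is at most $n^{-(m-1)+o(1)}$ by Lemma~\ref{l:KT}. If $|S^+|=1$, it equals $\omega_D(S)R_u$.

Finally, $|S^+|\ge2$ exactly when $\bar u$ is internal in $S$. Since $|\bar u|<L$, that event has prior probability $1-g^D_u$. Thus $|Z^D_u-g^D_uR_u|\le n^{-(m-1)+o(1)}$, uniformly in $D$. Divide by $R_u=n^{-(m-1)/2+o(1)}$.
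\end{proof}

\subsection{The exact rate of convergence}

For $u\in\cL_D$, define
\[
\Lambda_u=\sum_jM_{\bar uj}\,\KL(\hat p_{\bar uj}\|\hat p_{\bar u}),\qquad
c^D_u=\frac{1-g^D_u}{g^D_u}\,\kappa_{q_u}^{\,b_u-1}\,\mu(u)^{\frac{m-1}2}\prod_j\frac{g^D_{\bar uj}}{\mu(\bar uj)^{\frac{m-1}2}},
\]
where $j$ runs over the symbols for which $\bar uj$ is admissible. The statistic $\Lambda_u$ is the maximised log-likelihood ratio for splitting $\bar u$, and $c^D_u$ is a positive constant.

\begin{thm}\label{t:rate}
For every stationary ergodic process on $A$ and every $\beta\in(0,1)$, there is a $c>0$ such that, a.s.\ and uniformly in $D_0\le D\le\infty$,
\[
1-\pi_D(T\sim_KT^*|x)=(1+o(1))\sum_{u\in\cL_D}c^D_u\,n^{-r_u}e^{\Lambda_u}+O(e^{-cn}).
\]
Moreover, $0\le\Lambda_u=O(\log\log n)$ a.s.
\end{thm}

\begin{proof}
We have the identities
\begin{equation}\label{Lam}
\Lambda_u=M_{\bar u}H(\hat p_{\bar u})-\sum_jM_{\bar uj}H(\hat p_{\bar uj})
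=\sum_jM_{\bar uj}\KL(\hat p_{\bar uj}\|\theta_u)-M_{\bar u}\KL(\hat p_{\bar u}\|\theta_u).
\end{equation}
The second and Lemma~\ref{l:KT} give $\Lambda_u=O(\log\log n)$. The context $\bar u$ and its $b_u$ admissible children all have parameter $\theta_u$, and $\mu(\bar u)=\mu(u)$. Substituting~\eqref{stirling} and the first identity into~\eqref{eps} therefore gives $\varepsilon^D_u=(1+o(1))c^D_un^{-r_u}e^{\Lambda_u}$. These finitely many quantities tend to zero uniformly in $D$, so $1-\prod_u(1-\varepsilon^D_u)=(1+o(1))\sum_u\varepsilon^D_u$. Now use~\eqref{decomp}.
\end{proof}

Under full support every $r_u$ equals $r$. For fair coin tosses and $\beta=1/2$, for example,
\[
1-\pi_D(\{\lambda\}|x)=(1+o(1))\,e^{\Lambda_\lambda}/\sqrt{2\pi n},\quad\text{uniformly in }2\le D\le\infty .
\]
So the process in the counterexample of \citet{cs} causes no difficulty for the BCT prior. Theorem~\ref{t:rate} also contains~\eqref{old} for an arbitrary initial context. Indeed, for finite $D$, a positive chain started from any context has a law that is absolutely continuous with respect to the stationary one.

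\begin{cor}\label{c:finite}
If $T^*$ is finite then, a.s.\ and uniformly in $d^*\le D\le\infty$,
\[
\pi_D(T^*|x)\to\prod_{u\in T^*,\,|u|<D}\beta/g^D_u .
\]
If $T^*$ is the complete tree of finite depth $D\ge1$, then $-n^{-1}\log(1-\pi_D(T^*|x))\to\min_{s\in T^*_o}I_D(s)$ a.s.
\end{cor}

\begin{proof}
By Proposition~\ref{p:branch}, $\pi_D(T^*|x)=\prod_{s\in T^*_o}(1-P^D_{b,s})\prod_{u\in T^*,|u|<D}P^D_{b,u}$. Apply Lemmas~\ref{l:int} and~\ref{l:leaf}, noting that $P^D_{b,u}=\beta$ and $g_u^D=1$ for inadmissible $u$. For the complete tree the second product is empty, so $1-\pi_D(T^*|x)$ lies between the maximum and the sum of the $P^D_{b,s}$.
\end{proof}

The corollary shows why $\sim_K$ cannot be replaced by equality in general, even if all leaves of $T^*$ are admissible. Take the binary first-order chain in which $1$ is always followed by $0$, and $0$ is followed by a fair coin toss. Here $T^*=\{0,1\}$, and the leaf $u=1$ has $\bar u=10$. So $\pi_D(T^*|x)\to1/(2-\beta)$ for $D\ge3$.

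\subsection{Fluctuations of the posterior}

For positive chains the size of the random factor $e^{\Lambda_u}$ can be determined precisely. Take $K=\infty$, so that $\cL_D$ is the set of leaves of $T^*$ of length less than $D$.

\begin{thm}\label{t:fluct}
Let $\{X_t\}$ be a positive chain, let $\beta\in(0,1)$, and fix $d^*\le D\le\infty$ with $\cL_D\ne\emptyset$. Put $\Delta_n=n^r(1-\pi_D(T^*|x))$. Then:
\begin{enumerate}
\item[(i)] $\Delta_n$ converges in distribution to $\sum_{u\in\cL_D}c^D_ue^{Q_u/2}$, where the $Q_u$ are independent $\chi^2$ variables with $(m-1)^2$ degrees of freedom.
\item[(ii)] $\liminf_n\Delta_n=\sum_{u\in\cL_D}c^D_u$, a.s.
\item[(iii)] Almost surely,
\[
\limsup_{n\to\infty}\frac{\Delta_n}{\log n\,(\log\log n)^a}=\begin{cases}0,&a>r+1,\\ \infty,&a\le r+1.\end{cases}
\]
\end{enumerate}
The same holds, with $\cL_\infty$ and $c^\infty_u$, if $D$ varies with $n$ subject to $D\ge d^*+2$.
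\end{thm}

The proof, in Section~\ref{s:B} of the supplementary material, combines Theorem~\ref{t:rate} with classical limit theory. Iterated-logarithm bounds for likelihood ratios are familiar from Markov order estimation; see \citet{vh}.

\section{Concluding remarks}

The depth bound of the BCT prior is not needed for consistency, and removing it does not change the order of a polynomial rate already attained at finite depth. Under ergodicity alone, the leading error comes from making a single superfluous detectable split. All trees with more such splits are together of lower order.

Two limits of these results should be noted. They assume $D\ge D_0$; for smaller fixed $D$, the out-of-class theorems of \citet{pk}, which require mixing, remain the reference. Also, $K$ is fixed when $T^*$ is infinite. Some truncation is unavoidable over the class of all ergodic processes \citep{gl}, but it would be of interest to find how fast $K$ may grow under quantitative assumptions.

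\appendix
\begin{center}{\bf\LARGE Supplementary material}\end{center}

\section{The two estimates used in Proposition~\ref{p:key}}\label{s:A}

Recall that $k=\lfloor\frac1{32}\log_mn\rfloor$.

\subsection{Proof of~(\ref{factA})}

This is a form of the empirical entropy theorem of \citet{ow}; see also \citet[Section~II.3]{sh}. We include the argument. Let $h$ be the entropy rate, and put $f_l(t)=-l^{-1}\log\mu(C_t|_l)$. Then
\begin{equation}\label{KLsplit}
0\le\frac1k\KL(\hat\mu_k\|\mu_k)=\frac1n\sum_{t=1}^nf_k(t)-\frac1kH(\hat\mu_k).
\end{equation}

The Shannon--McMillan--Breiman (SMB) theorem for the time-reversed process gives $f_l(1)\to h$ a.s. Also, $\PP(f_l(1)>\log m+z)\le e^{-lz}$ for $z>0$, so $\sup_lf_l(1)$ is integrable. Hence $\EE\sup_{l\ge L}f_l(1)\to h$ as $L\to\infty$. Applying the ergodic theorem to $\sup_{l\ge L}f_l(t)$ for each $L$, we find that the first term on the right of~\eqref{KLsplit} has upper limit at most $h$.

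It remains to show that $\liminf H(\hat\mu_k)/k\ge h$. We may assume $h>0$. Fix $0<\epsilon<h$ and suppose that $H(\hat\mu_k)\le k(h-\epsilon)$. Split the times $1\le t\le n$ into residue classes modulo $k$. By concavity, in at least one class the empirical distribution of the strings $C_t|_k$ has entropy at most $k(h-\epsilon)$. These strings are at most $n/k+1$ consecutive disjoint blocks, read backwards, and they cover $X_1^{n-k}$. Count the choices of the class, of the last $k$ symbols, of the empirical distribution, and of a block sequence with that distribution. This shows that $X_1^n$ belongs to a nonrandom set $E_n$ with
\[
|E_n|\le k\,m^k(n+1)^{m^k}e^{(n+k)(h-\epsilon)}=e^{n(h-\epsilon)+o(n)} .
\]
The strings in $E_n$ that have probability at most $e^{-n(h-\epsilon/2)}$ have total probability at most $e^{-n\epsilon/2+o(n)}$, which is summable. By the SMB theorem, the probability of $X_1^n$ is eventually at most $e^{-n(h-\epsilon/2)}$. So a.s.\ $X_1^n\in E_n$ for only finitely many $n$. \qed

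\subsection{Proof of~(\ref{factB})}

We use the standard bound of a Hellinger affinity by the errors of a test. Let $y$ be sufficient and $\theta=\theta_y$. Let $\rho_N$ be the value of $R_y$ after $N$ visits to $y$. By Lemma~\ref{l:KT}, $\rho_N$ is the likelihood ratio of the Dirichlet mixture $Q$ to the product law $P=\theta^N$ on $A^N$, evaluated on an i.i.d.\ sample from $\theta$.

Put $\eta=N^{-2/5}$. Let $B\subset A^N$ be the set of strings in which the frequency of $0$ is within $\eta$ of $\theta(0)$. Chebyshev's inequality gives $P(B^c)\le1/(4N\eta^2)$. Under the Dirichlet prior, the probability $z$ of the symbol $0$ has a $\mathrm{Beta}(1/2,(m-1)/2)$ density, which is at most a constant times $(z(1-z))^{-1/2}$. So $|z-\theta(0)|\le2\eta$ has prior probability $O(\sqrt\eta)$. Using Chebyshev's inequality for all other $z$, we get $Q(B)\le O(\sqrt\eta)+1/(4N\eta^2)$. The Cauchy--Schwarz inequality on $B$ and on $B^c$ now yields
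\[
\EE\sqrt{\rho_N}=\sum_{A^N}\sqrt{PQ}\le\sqrt{Q(B)}+\sqrt{P(B^c)}\le C_mN^{-1/10},
\]
where $C_m$ depends only on $m$.

The sequence $\sqrt{\rho_N}$ is a nonnegative supermartingale. By the maximal inequality, for every integer $k\geq1$,
\[
\PP\Big(\sup_{N\ge m^{30k}}\rho_N>m^{-2k}\Big)\le m^k\,C_mm^{-3k}=C_mm^{-2k}.
\]
There are at most $2m^k$ contexts of length at most $k$, and $\sum_k2C_mm^{-k}<\infty$. The Borel--Cantelli lemma, applied over $k$, completes the proof. \qed

\section{Proof of Theorem~\ref{t:fluct}}\label{s:B}

We use two classical results.

\medskip\noindent
{\bf Invariance principle} \citep[a special case of][Theorem~4]{kp}. Let $\{\xi_t\}$ be a bounded, centred, stationary sequence in $\mathbb R^d$ whose strong mixing coefficients decay exponentially. On a suitable probability space, $\sum_{t=1}^n\xi_t=W(n)+O(n^{1/2-\eta})$ a.s.\ for some $\eta>0$. Here $W$ is a Brownian motion with covariance $\sum_{t\in\mathbb Z}\EE[\xi_0\xi_t^\top]$.

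\medskip\noindent
{\bf Kolmogorov's test} \citep[Section~4.12]{im}. Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $\phi(t)$ increase to infinity for large $t$. The event that $|B(t)|>\sqrt t\,\phi(t)$ for arbitrarily large $t$ has probability $0$ if $\int^\infty t^{-1}\phi(t)^de^{-\phi(t)^2/2}\,dt$ converges, and probability $1$ if it diverges.

\medskip\noindent
{\bf Brownian approximation of $\Lambda_u$.} For $u\in\cL_D$ and $i,j\in A$, put
\[
\xi_t(u,j,i)=\frac{\ind\{uj\preceq C_t\}\,(\ind\{X_t=i\}-\theta_u(i))}{\sqrt{\mu(uj)\theta_u(i)}} .
\]
The vector $\xi_t$ is a function of the finite, irreducible and aperiodic chain $X_{t-d^*-1}^t$, so the invariance principle applies. It is also a martingale difference, so $W$ has the covariance of $\xi_1$. Coordinates with different pairs $(u,j)$ are uncorrelated. The block of $(u,j)$ is $I-\tau_u\tau_u^\top$, where $\tau_u$ is the unit vector with entries $\sqrt{\theta_u(i)}$.

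Let $S_u$ be the $m\times m$ matrix with $(j,i)$ entry $\sum_{t\le n}\xi_t(u,j,i)$, and let $\sigma_u$ be the unit vector with entries $\sqrt{\mu(uj)/\mu(u)}$. By the LIL for finite Markov chains, $S_u$ and $M_{uj}-n\mu(uj)$ are $O(\sqrt{n\log\log n})$ a.s. Expand the relative entropies in~\eqref{Lam} to second order. With $\|\cdot\|$ the Euclidean norm of the entries,
\[
2\sum_jM_{uj}\KL(\hat p_{uj}\|\theta_u)=\frac{\|S_u\|^2}n+o(1),\qquad
2M_u\KL(\hat p_u\|\theta_u)=\frac{\|\sigma_u^\top S_u\|^2}n+o(1).
\]
Both errors are $O(n^{-1/2}(\log\log n)^{3/2})$. Hence $2\Lambda_u=\|(I-\sigma_u\sigma_u^\top)S_u\|^2/n+o(1)$.

Replacing $S_u$ by the corresponding block $W_u(n)$ of $W(n)$ changes this by $O(n^{-\eta}\sqrt{\log\log n})$. The process $(I-\sigma_u\sigma_u^\top)W_u$ has covariance $(I-\sigma_u\sigma_u^\top)\otimes(I-\tau_u\tau_u^\top)$, which is an orthogonal projection of rank $(m-1)^2=2r$. So there are independent standard Brownian motions $B_u$ in $\mathbb R^{2r}$ with $\Lambda_u=|B_u(n)|^2/(2n)+o(1)$ a.s. Theorem~\ref{t:rate} then gives
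\begin{equation}\label{BM}
\Delta_n=(1+o(1))\sum_{u\in\cL_D}c^D_u\exp\big\{|B_u(n)|^2/(2n)\big\},\quad\text{a.s.}
\end{equation}
For $D\ge d^*+2$ neither $\cL_D$ nor $c^D_u$ depends on $D$. By the uniformity in Theorem~\ref{t:rate}, \eqref{BM} therefore also holds when $D$ varies in that range.

\medskip\noindent
{\bf Conclusion.} Part~(i) follows from~\eqref{BM} by Brownian scaling.

For~(ii), let $B=(B_u)_{u\in\cL_D}$. For each $\epsilon>0$, the event $|B(n)|\le\epsilon\sqrt n$ has a positive probability that does not depend on $n$, so it occurs infinitely often with positive probability. By the zero-one law $\liminf|B(n)|/\sqrt n$ is a.s.\ constant, and so it is zero. Since each exponential in~\eqref{BM} is at least~$1$, part~(ii) follows.

For~(iii), take $\phi(t)^2/2=\log\log t+a\log\log\log t+b$, with $b$ any integer. With $d=2r$, the integrand in Kolmogorov's test is of exact order $(\log\log t)^{r-a}/(t\log t)$. The integral converges if and only if $a>r+1$, whatever the value of $b$. We may restrict $t$ to the integers: the oscillation of $B_u$ on $[n,n+1]$ is $O(\sqrt{\log n})$ a.s., so that of $|B_u(t)|^2/t$ tends to zero. Thus, for each $u$,
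\[
\limsup_{n\to\infty}\Big\{\frac{|B_u(n)|^2}{2n}-\log\log n-a\log\log\log n\Big\}
\]
is a.s.\ $-\infty$ if $a>r+1$, and $+\infty$ otherwise. Together with~\eqref{BM}, this proves~(iii). \qed

\end{document}
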